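# Divergence Determines Additive Error up to an Optimal Factor of Two in Subadditive Set Function Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a subadditive set function is known on only some subsets, the remaining uncertainty can be measured by the *divergence*, the distance between its upper and lower completions. The lower completion need not be subadditive, so the divergence may add up errors that cannot occur together. We compare it with the least additive error that any estimate of the function can guarantee, and prove three results. (i) For subadditive and for subadditive monotone functions, in every symmetric norm, this error lies between a quarter and a half of the divergence. Both constants are sharp. (ii) Under the Unique Games Conjecture, approximating the error within any factor below two is NP-hard in every $l_p$-norm with $p<\infty$, even when the input is a table of size $2^n$. (iii) Stronger structural assumptions can break the connection. In the $l_1$-norm, the worst ratio of divergence to error is $\Theta(n)$ for XOS functions and $2^{\Theta(n)}$ for SCMM, coverage and submodular functions.

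## 1 Introduction

Set functions describe valuations in auctions, costs of coalitions, and the worth of feature sets in machine learning. A single value may require an experiment or the retraining of a model, so most of the $2^n$ values usually stay unknown. Subadditivity then confines each missing value to an interval.

Černý, Sychrovský, Úradník and Černý [6], following work on cooperative games [14], build a theory of active learning on these intervals. They call the norm of the vector of interval lengths the *divergence*, and they choose queries that minimize it in order to obtain a small total additive error. A small divergence certainly guarantees a small error. The converse is unclear. The intervals describe the smallest box around the consistent functions, and in dimension $2^n$ such a box can be exponentially wider than the body inside it.

Earlier work says little about this difference. Bhaskar and Kumar [3] study whether a consistent function exists. Extreme points and rays of the set of consistent functions have been studied for special classes and special families of known subsets [4, 5]. Škulj [12] bounds the distance between two extensions of a coherent lower prevision. The closest result is due to Masuya and Inuiguchi [10], and it underlies the utopian games of [14]: for each element $i$, all subsets containing $i$ can reach their lower bounds in a single subadditive function. Summing over $i$ shows that the box is at most $n$ times wider than the body. These particular functions cannot give a better order, as the instance behind Proposition 3 shows. We therefore ask:

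> *How much of the divergence is error that no estimate can avoid?*

For subadditive functions, with or without monotonicity, the answer is a constant fraction, whichever subsets have been queried. We show that two consistent functions always lie at least half of the divergence apart. The proof discards every subadditivity constraint except those that split a *known* subset in two. An exchange argument then shows that a suitable optimum of this relaxation satisfies all the discarded constraints.

We also show that the fractional independent set polytope of any graph is a set of extensions. This gives the sharpness of our constants and the hardness of improving on the divergence. Finally, we descend the hierarchy of classes considered in [6]. The ratio of divergence to error becomes linear, then exponential, and returns to a constant for symmetric submodular functions.

## 2 Preliminaries and Problem Formulation

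Let $N$ be a ground set of size $n$. Functions in all the classes below vanish on $\emptyset$.

**Definition 1.** A function $f\colon 2^N\to\mathbb R$ belongs to

- $\mathbb S^n$ (*subadditive*) if $f(A\cup B)\le f(A)+f(B)$ for all disjoint $A,B$;
- $\mathbb{SAM}^n$ if it is subadditive and non-decreasing under inclusion;
- $\mathbb{XOS}^n$ if it is a maximum of finitely many non-negative additive functions;
- $\mathbb{SCMM}^n$ if it is an additive function plus a sum of terms $\gamma(a(S))$, where $a$ is non-negative additive and $\gamma$ is concave and non-decreasing with $\gamma(0)=0$;
- $\mathbb{SS}^n$ (*symmetric submodular*) if $f(S)=\gamma(|S|)$ for such a $\gamma$.

The values of $f$ are known on a family $\mathcal K\subseteq 2^N$. As in [6], this family always contains $\emptyset$, $N$ and the singletons.

**Definition 2.** Let $f\in\mathbb C\subseteq\mathbb S^n$. A *$\mathbb C$-extension* of $(f,\mathcal K)$ is a function in $\mathbb C$ that agrees with $f$ on $\mathcal K$. The *upper* and *lower completions* $\overline f$ and $\underline f$ are the pointwise supremum and infimum of the extensions. The *divergence* is $\Delta=\|\overline f-\underline f\|$.

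Thus our completions are always the tight ones. For $\mathbb S^n$, $\mathbb{SAM}^n$ and $\mathbb{XOS}^n$, the extensions form a compact set closed under pointwise maxima, so $\overline f$ is itself an extension.

All norms are *absolute*, meaning that they ignore the signs of coordinates. For such norms, $|x|\le|y|$ pointwise implies $\|x\|\le\|y\|$ [2]. An absolute norm is *symmetric* if it is invariant under permutations of the $2^n$ coordinates, as every $l_p$-norm is.

**Definition 3.** With $g,g'$ ranging over the extensions, the *error* and the *diameter* of $(f,\mathcal K)$ are
$$
r=\inf_{\hat f\colon 2^N\to\mathbb R}\ \sup_g\|g-\hat f\|,\qquad D=\sup_{g,g'}\|g-g'\|.
$$

The error is the best guarantee that any estimate $\hat f$ can offer. It is also known as the radius of information [13]. The *midpoint estimate* $(\overline f+\underline f)/2$ is within $\Delta/2$ of every extension. Together with the triangle inequality, this gives
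$$
D\le 2r\le\Delta. \tag{1}
$$
Our problem is to reverse these inequalities.

## 3 Divergence and Error for Classes of Subadditive Functions

The table summarizes the results for the $l_1$-norm. All proofs are in Appendix A.

| Class | Worst-case ratio $\Delta/r$ |
|---|---|
| $\mathbb S^n$, $\mathbb{SAM}^n$ | at most $4$, and arbitrarily close to $4$ |
| $\mathbb{XOS}^n$ | between $n-1$ and $2n$ |
| $\mathbb{SCMM}^n$ ($n$ even) | $2^{\Theta(n)}$ |
| $\mathbb{SS}^n$ | exactly $2$ |

### 3.1 Subadditive and subadditive monotone functions

Suppose that many unknown subsets partition a known one. Lowering one of their values may then prevent us from lowering any of the others, and even the midpoint estimate can fail to be subadditive. Nevertheless, some extension always lies, in distribution, at least as close to the lower completion as to the upper one.

For weights $w$ on subsets and a family $\mathcal X$, write $w(\mathcal X)=\sum_{S\in\mathcal X}w(S)$.

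**Proposition 1.** *Let $\mathbb C\in\{\mathbb S^n,\mathbb{SAM}^n\}$, and let $w\colon2^N\to(0,\infty)$ be non-decreasing under inclusion. Every $(f,\mathcal K)$ with $f\in\mathbb C$ has a $\mathbb C$-extension $g$ such that, for all $\tau>0$,*
$$
w\big(\{S: g(S)-\underline f(S)\ge\tau\}\big)\ \le\ w\big(\{S:\overline f(S)-g(S)\ge\tau\}\big).
$$

Our main result follows.

**Proposition 2.** *For $\mathbb S^n$ and $\mathbb{SAM}^n$, every $(f,\mathcal K)$ and every symmetric norm,*
$$
\frac\Delta2\le D\le\Delta\qquad\text{and}\qquad\frac\Delta4\le r\le\frac\Delta2 .
$$
*The same holds for the weighted norms $\big(\sum_Sw(S)|x(S)|^p\big)^{1/p}$, with $1\le p<\infty$ and $w$ as in Proposition 1.*

**Proposition 3.** *For both classes and every $l_p$-norm with $1\le p<\infty$, none of the four bounds in Proposition 2 can be improved by a constant factor.*

The weights $w(S)=\theta^{|S|}$ measure the error on a random subset that contains each element with probability $\theta/(1+\theta)$. Proposition 2 thus covers every inclusion probability from $1/2$ upward. This threshold is exact.

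**Proposition 4.** *Fix $0<\theta<1$ and use the $l_1$-norm with weights $\theta^{|S|}$. For infinitely many $n$, there is an instance with $\Delta/r=\Omega(n/\log n)$ for both $\mathbb S^n$ and $\mathbb{SAM}^n$.*

### 3.2 Fractionally subadditive functions

An XOS function $g$ satisfies $g(T)\le\sum_j\alpha_jg(X_j)$ whenever the weights $\alpha_j\ge0$ cover each element of $T$ at least once [8]. These constraints can tie together about $n$ unknown values in a way that no constraints on pairs capture.

**Proposition 5.** *For $\mathbb{XOS}^n$ and every absolute norm, $\Delta\le nD\le 2nr$. For every $n\ge4$, some instance has $\Delta\ge(n-1)r>0$ in the $l_1$-norm.*

### 3.3 SCMM functions

Submodular inequalities can be chained, so that exponentially many subsets compete for the same slack. This happens after only linearly many queries. For $Z\subseteq N$, let
$$
g_Z(S)=\min(1,|S\cap Z|)+\min(1,|S\setminus Z|).
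$$

**Proposition 6.** *Let $n=2m\ge4$, and let $\mathbb C$ be a class of submodular functions that contains every $g_Z$. In the $l_1$-norm, every instance has $\Delta\le2^{n+1}r$. Some instance with $3n/2$ queried subsets has*
$$
\frac\Delta r\ \ge\ \frac{3^m-2m-1}{2^{m+1}} .
$$

This applies to SCMM functions, coverage functions, and the class of all submodular functions. With a single concave term and known weights, the loss disappears.

**Proposition 7.** *Fix a non-negative additive function $a\ne0$. For the class of functions $\gamma(a(S))$ with $\gamma$ as in Definition 1, every absolute norm gives $\Delta=D=2r$. In particular, this holds for $\mathbb{SS}^n$.*

## 4 Computing the Error and Choosing Subsets to Query

For $\mathbb S^n$ and $\mathbb{SAM}^n$, each value of each completion is the optimum of a linear program of size $2^{O(n)}$. By Proposition 2, the divergence therefore gives a 2-approximation of $r$ and $D$ in time polynomial in the size of the table of $f$. It is natural to look for a more accurate measure at a similar cost.

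**Proposition 8.** *Assume the Unique Games Conjecture. Fix $1\le p<\infty$, $\delta>0$ and $\mathbb C\in\{\mathbb S^n,\mathbb{SAM}^n\}$. It is NP-hard to approximate $r$ or $D$ in the $l_p$-norm within a factor $2-\delta$, even when $(f,\mathcal K)$ is given as a table with $2^n$ entries.*

A proof of the conjecture has recently been announced [11]. We use the conjecture only through a theorem of Bansal and Khot [1].

Our bounds also justify the objective of the querying problems in [6]. There, $f$ is drawn from a prior, and a principal queries $t$ subsets either offline or online.

**Proposition 9.** *Fix $\mathbb C\in\{\mathbb S^n,\mathbb{SAM}^n\}$, a prior on $\mathbb C$, a symmetric norm, a budget, and one of the two querying modes. Suppose that a strategy minimizes the expected divergence within a factor $\alpha$. Then the error guaranteed by its midpoint estimate is, in expectation, at most $2\alpha$ times the expected error $r$ of any strategy with the same budget and mode.*

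## 5 Conclusion

For subadditive and subadditive monotone functions, the divergence determines the unavoidable additive error up to a factor of two, and improving this factor is Unique Games hard. For XOS and SCMM functions, a large divergence need not mean that the function is poorly known. The exact leading constant for XOS functions and the exact base of the exponential for SCMM functions remain open.

## A Proofs of Results

### A.1 The pair relaxation

Fix $\mathbb C\in\{\mathbb S^n,\mathbb{SAM}^n\}$ and $w$ as in Proposition 1. A pair or triple of possibly empty sets *covers* $T$ if

- for $\mathbb S^n$, its members are pairwise disjoint and their union is $T$;
- for $\mathbb{SAM}^n$, the union of its members contains $T$.

In both cases, if $(A,B,C)$ covers $T$, then so does $(A\cup B,C)$. The converse holds when $A\cap B=\emptyset$.

Let $\mathcal R$ be the set of all $g\colon 2^N\to\mathbb R$ such that $g\le\overline f$ and
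$$
g(B)+g(C)\ge f(T)\qquad\text{whenever }(B,C)\text{ covers }T\in\mathcal K. \tag{2}
$$
Every extension lies in $\mathcal R$, and every $g\in\mathcal R$ satisfies $g(S)\ge f(N)-\overline f(N\setminus S)$. Hence $\mathcal R$ is a non-empty polytope. For $T\in\mathcal K$, the pair $(T,\emptyset)$ gives $g(T)\ge f(T)=\overline f(T)$. So every member of $\mathcal R$ agrees with $f$ on $\mathcal K$.

Choose $g\in\mathcal R$ that minimizes $\sum_Sw(S)g(S)$ and, subject to this, minimizes $\sum_S|S|\,g(S)$. Call a pair *binding* if it attains equality in (2) for some $T$. Call a set $S$ *saturated* if $g(S)=\overline f(S)$.

**Lemma 1.** *The function $g$ is a $\mathbb C$-extension.*

Step 1 below is analogous to Gomory's complementarity for minimal subadditive functions [9]. Step 3 is in the spirit of the shifting method of extremal set theory [7].

*Proof.* **Step 1: every set belongs to a binding pair.** Otherwise its value could be lowered, contrary to optimality.

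For $\mathbb{SAM}^n$, it follows that $g$ is monotone. Indeed, if $X\subseteq Y$ and $(X,C)$ is binding for $T$, then $(Y,C)$ also covers $T$. Thus $g(Y)\ge f(T)-g(C)=g(X)$.

**Step 2: choosing a violated triple.** Let $\eta$ be the maximum of
$$
f(T)-g(A)-g(B)-g(C)
$$
over all $T\in\mathcal K$ and all triples that cover $T$. We claim that $\eta\le0$. Suppose that $\eta>0$, and call a triple *critical* if it attains $\eta$ for some $T$. The order of its members is irrelevant.

For a critical triple $(A,B,C)$, applying (2) to $(A\cup B,C)$ gives
$$
g(A\cup B)\ge g(A)+g(B)+\eta. \tag{3}
$$
Since $g(\emptyset)=0$, no member of a critical triple is empty. Also, at most one member is saturated. If both $A$ and $B$ were, then
$$
g(A\cup B)\le\overline f(A\cup B)\le\overline f(A)+\overline f(B)=g(A)+g(B),
$$
contrary to (3).

If some critical triple has a saturated member, let $A$ be a smallest saturated set that occurs in a critical triple. Otherwise, let $A$ be a smallest set that occurs in a critical triple. Put
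$$
\mathcal B=\{B:(A,B,C)\text{ is critical for some }C\}.
$$
This family is non-empty, and in either case none of its members is saturated.

Every $B\in\mathcal B$ is disjoint from $A$. For $\mathbb S^n$ this holds by definition. For $\mathbb{SAM}^n$, let $(A,B,C)$ be critical for $T$. The triple $(A\setminus B,B,C)$ also covers $T$, and $g(A\setminus B)\le g(A)$ by Step 1. By the maximality of $\eta$, this triple is critical and $g(A\setminus B)=g(A)$. If $A$ is saturated, then so is $A\setminus B$, because
$$
\overline f(A\setminus B)\le\overline f(A)=g(A)=g(A\setminus B).
$$
The minimality of $A$ now forces $A\setminus B=A$.

**Step 3: the exchange.** Let $\mathcal B^+=\{A\cup B:B\in\mathcal B\}$. By Step 2, the map $B\mapsto A\cup B$ is a bijection from $\mathcal B$ to $\mathcal B^+$, and the two families are disjoint. Define
$$
g'=g+\varepsilon\mathbf 1_{\mathcal B}-\varepsilon\mathbf 1_{\mathcal B^+}.
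$$
For small $\varepsilon>0$ we have $g'\le\overline f$, since no member of $\mathcal B$ is saturated. The strict inequalities in (2) also survive.

It remains to check a pair $(A\cup B,C')$ with $B\in\mathcal B$ that is binding for some $T'$. The triple $(A,B,C')$ covers $T'$, and (3) gives
$$
f(T')-g(A)-g(B)-g(C')=g(A\cup B)-g(A)-g(B)\ge\eta .
$$
This triple is therefore critical, so $C'\in\mathcal B$. The decrease at $A\cup B$ is thus offset by the increase at $C'$, and $g'\in\mathcal R$.

Since $w(A\cup B)\ge w(B)$, the first objective has not increased. The second has decreased by $\varepsilon|A||\mathcal B|>0$. This contradiction proves that $\eta\le0$.

**Step 4: subadditivity.** Let $A$ and $B$ be any disjoint sets. By Step 1, some pair $(A\cup B,C)$ is binding for some $T$. Since $(A,B,C)$ covers $T$ and $\eta\le0$,
$$
g(A)+g(B)\ge f(T)-g(C)=g(A\cup B).\qquad\square
$$

*Proof of Proposition 1.* Take $g$ as above, and set
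$$
\mathcal X=\{S:g(S)-\underline f(S)\ge\tau\},\qquad\mathcal Y=\{S:\overline f(S)-g(S)\ge\tau\}.
$$
Let $(B,C)$ be binding for $T$. Every extension satisfies (2), so $\underline f(B)\ge f(T)-\overline f(C)$. Substituting $f(T)=g(B)+g(C)$ yields
$$
g(B)-\underline f(B)\le\overline f(C)-g(C).
$$
Hence $B\in\mathcal X$ implies $C\in\mathcal Y$. Symmetrically, $C\in\mathcal X$ implies $B\in\mathcal Y$.

Passing to $g-\varepsilon\mathbf 1_{\mathcal X}+\varepsilon\mathbf 1_{\mathcal Y}$ therefore does not decrease the sum over any binding pair, and it raises no saturated set. For small $\varepsilon>0$, this function lies in $\mathcal R$. The optimality of $g$ gives $w(\mathcal X)\le w(\mathcal Y)$. $\square$

*Proof of Proposition 2.* Apply Proposition 1 with $w\equiv1$. The vectors $g-\underline f$ and $\overline f-g$ are non-negative. For each $j$, the $j$-th largest entry of the first is at most the $j$-th largest entry of the second. Hence $\|g-\underline f\|\le\|\overline f-g\|$ in every symmetric norm.

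For a weighted norm, the same inequality follows by applying Proposition 1 with its weights and using
$$
\sum_Sw(S)x(S)^p=\int_0^\infty p\,\tau^{p-1}\,w(\{S:x(S)\ge\tau\})\,d\tau\qquad(x\ge0).
$$
Both $g$ and $\overline f$ are extensions, so
$$
\Delta\le\|\overline f-g\|+\|g-\underline f\|\le2\|\overline f-g\|\le2D.
$$
The other bounds follow from (1). $\square$

*Proof of Proposition 9.* Let $\mathcal K$ and $\mathcal K^*$ be the families revealed by the given strategy and by a competitor. The midpoint estimate guarantees error at most $\Delta(\mathcal K)/2$. By Proposition 2,
$$
\tfrac12\,\mathbb E\,\Delta(\mathcal K)\le\tfrac\alpha2\,\mathbb E\,\Delta(\mathcal K^*)\le2\alpha\,\mathbb E\,r(\mathcal K^*).\qquad\square
$$

### A.2 Sharpness and hardness

For a graph $H=(V,E)$, let $\alpha(H)$ be its independence number, and let
$$
P(H)=\{x\in[0,1]^V:x_u+x_v\le1\text{ for all }uv\in E\}.
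$$

**Lemma 2.** *Suppose that $H$ is properly colored with $q$ colors, each used at most $\binom{2s}{s}$ times, where $s\ge2$. There is an instance on $n=2sq$ elements with one unknown subset $A_v$ for each $v\in V$, whose extensions are given exactly by*
$$
g(A_v)=ns-x_v,\qquad x\in P(H).
$$
*This holds for both $\mathbb S^n$ and $\mathbb{SAM}^n$.*

*Proof.* Split $N$ into $q$ blocks of size $2s$. Give the vertices of color $c$ distinct $s$-subsets $A_v$ of block $c$. Let $\mathcal K$ consist of all other subsets. Define $f_x(S)=n|S|-\nu_x(S)$, where
$$
\nu_x(S)=\begin{cases}
x_v& S=A_v,\\
0&\text{all other }S\text{ with }|S|\le s,\\
1& s<|S|<2s,\text{ or }S=A_u\cup A_v\text{ with }uv\in E,\\
2&\text{all other }S\text{ with }|S|=2s,\\
|S|&|S|>2s.
\end{cases}
$$
The values on $\mathcal K$ do not depend on $x$.

Let $x\in P(H)$. Then $\nu_x$ is monotone and $0\le\nu_x(S)\le|S|$. The latter bound makes $f_x$ monotone. For subadditivity, we check that $\nu_x(B)+\nu_x(C)\le\nu_x(B\cup C)$ for disjoint $B,C$ with $|B|\le|C|$.

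- If $|B\cup C|>2s$, use $\nu_x(S)\le|S|$.
- If $|B|<s$, use $\nu_x(B)=0$ and the monotonicity of $\nu_x$.
- Otherwise $|B|=|C|=s$, and the left side is at most $2$. Only the case $B\cup C=A_u\cup A_v$ with $uv\in E$ needs checking. Each unknown set lies in one block, so $A_u$ and $A_v$ are the only unknown subsets of this union. The left side is thus either $0$ or $x_u+x_v\le1$.

Conversely, suppose that $f_x$ is subadditive for some $x\in\mathbb R^V$. Splitting $A_v$ into two non-empty parts gives $x_v\ge0$. Adding one element to $A_v$ gives $x_v\le1$. For $uv\in E$, the disjoint union $A_u\cup A_v$ gives $x_u+x_v\le1$. $\square$

The polytope $P(H)$ contains zero and all unit vectors, so this instance has $\Delta^p=|V|$ in the $l_p$-norm. For $x\in P(H)$, the vertices with $x_v>1/2$ form an independent set, and all other coordinates are within $1/4$ of $1/4$. The estimate $x\equiv1/4$ therefore shows that
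$$
r^p\le4^{-p}|V|+\alpha(H). \tag{4}
$$

*Proof of Proposition 3.* For an edgeless graph, $P(H)$ is a cube, and $\Delta=D=2r$.

For the complete graph $K_q$, take $s=2$. Then (4) gives $(r/\Delta)^p\le4^{-p}+1/q$. Together with (1) and Proposition 2, this shows that $r/\Delta\to1/4$ and $D/\Delta\to1/2$ as $q\to\infty$. $\square$

In the second instance, the $n/4$ unknown sets are pairwise disjoint. Lowering all sets that contain a fixed element, as in [10, 14], changes only one value.

*Proof of Proposition 8.* Bansal and Khot [1] prove the following under the Unique Games Conjecture. For every $\varepsilon>0$, it is NP-hard to distinguish between these two cases for an $m$-vertex graph $G$:

- (Yes) $G$ has two disjoint independent sets $I_1,I_2$, each of size at least $(1/2-\varepsilon)m$.
- (No) $\alpha(G)\le\varepsilon m$.

Fix a constant $q$. Let $H$ have vertex set $V(G)\times[q]$, where $(u,c)$ is adjacent to $(v,c')$ if $uv\in E(G)$ and $c\ne c'$. The second coordinate is a proper coloring. Apply Lemma 2 with $s=\lceil\log_2m\rceil+2$. The resulting table has $2^n\le(8m)^{2q}$ entries and can be written in polynomial time.

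In the Yes case, the indicator vectors of $I_1\times[q]$ and $I_2\times[q]$ lie in $P(H)$. Hence
$$
2r\ge D\ge\big((1-2\varepsilon)qm\big)^{1/p}.
$$

In the No case, consider an independent set of $H$. The vertices of $G$ that have at least two copies in it are independent in $G$. Thus $\alpha(H)\le q\varepsilon m+m$, and (4) gives
$$
D\le2r\le2\big((4^{-p}+\varepsilon+1/q)\,qm\big)^{1/p}.
$$
The ratio of the two thresholds tends to $2$ as $\varepsilon\to0$ and $q\to\infty$. $\square$

*Proof of Proposition 4.* Take $m\ge4$, and let $b=O(\log m)$ be the least integer with $\rho:=\theta^b\le m^{-2}$. Let $N$ consist of $m$ blocks of size $b$. Write $N_I$ for the union of the blocks indexed by $I\subseteq[m]$. The unknown sets are the $N_I$ with $2\le|I|<m$.

Let $y\colon2^{[m]}\to[0,1]$ be superadditive, equal to $0$ on $\emptyset$ and the singletons, and equal to $1$ on $[m]$. Define $f_y(S)=2n|S|+\phi(S)$, where $\phi(N_I)=-y(I)$ and $\phi(S)=n-|S|$ for all other sets.

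The function $f_y$ is monotone because $-1\le\phi\le n$. For subadditivity, take disjoint non-empty sets $B,C$.

- If both are unions of blocks, use the superadditivity of $y$.
- If only $C$ is, then $\phi(B\cup C)=\phi(B)-|C|\le\phi(B)+\phi(C)$.
- If neither is, then $\phi(B)+\phi(C)\ge n\ge\phi(B\cup C)$.

Conversely, restricting any subadditive extension to unions of blocks shows that it is one of the $f_y$.

For $|J|=2$, the choices $y(I)=\mathbf 1[I\supseteq J]$ and $y(I)=\mathbf 1[I=[m]]$ differ by $1$ at $J$. Hence $\Delta\ge\binom m2\rho^2$.

The pairs in $[m]$ can be split into $m$ matchings, and $y$ sums to at most $1$ on each matching. Estimating $y$ by zero on all unknown sets therefore gives
$$
r\le m\rho^2+\sum_{j\ge3}\binom mj\rho^j\le m\rho^2+(m\rho)^3\le2m\rho^2 .
$$
Thus $\Delta/r\ge(m-1)/4=\Omega(n/\log n)$. $\square$

### A.3 Fractionally subadditive functions

*Proof of Proposition 5.* **Upper bound.** Put $d=\overline f-\underline f$ and $c=\overline f-d/n\ge0$. Define
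$$
g(S)=\max\{a(S):a\in\mathbb R_+^N,\ a(X)\le c(X)\text{ for all }X\subseteq N\}.
$$
This is a maximum over the vertices of a polytope, so $g$ is XOS. Clearly $g\le c$.

Let $T\in\mathcal K$ be non-empty. A basic optimal solution of the dual program expresses $g(T)$ as $\sum_{j=1}^k\alpha_jc(X_j)$, for a fractional cover of $T$ with $k\le n$ sets. For each $i$, apply fractional subadditivity to an extension that attains $\underline f(X_i)$. This gives
$$
f(T)\le\sum_j\alpha_j\overline f(X_j)-\alpha_id(X_i).
$$
Averaging over $i$ and using $k\le n$, we obtain $f(T)\le g(T)$. Also $g(T)\le c(T)=f(T)$. So $g$ is an extension with $\overline f-g\ge d/n$, and $D\ge\Delta/n$.

**Lower bound.** Write $N=M\cup\{z\}$ with $m=|M|=n-1\ge3$. The unknown sets are $M_i=M\setminus\{i\}$ for $i\in M$. Put $\beta=1/(2m-2)$. For $i\in M$, let $g_i(S)$ be the maximum of the following additive functions:

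- $(m-1)\,\mathbf 1[z\in S]$;
- $(m-\tfrac32)\,\mathbf 1[j\in S]$, for $j\in M$;
- $|S\cap M_j|$, for $j\in M\setminus\{i\}$;
- $(1-\beta)|S\cap M|+\tfrac12\mathbf 1[i\in S]$.

On the non-empty known sets, the values do not depend on $i$:
$$
g_i(S)=\begin{cases}
m-\beta& M\subseteq S,\\
m-1& z\in S,\ M\not\subseteq S,\\
m-\tfrac32& S\subseteq M,\ 1\le|S|\le m-2.
\end{cases}
$$
On the unknown sets, $g_i(M_i)=m-\tfrac32$ and $g_i(M_j)=m-1$ for $j\ne i$. Hence $\Delta\ge m/2$.

Now let $g$ be any XOS extension. Monotonicity gives $g(M_i)\le g(M_i\cup\{z\})=m-1$. The sets $M_i$ cover each element of $M$ exactly $m-1$ times, so
$$
\sum_ig(M_i)\ge(m-1)(m-\beta)=m(m-1)-\tfrac12 .
$$
Estimating every unknown value by $m-1$ thus has $l_1$-error at most $1/2$. Therefore $\Delta\ge mr$. $\square$

### A.4 SCMM functions

*Proof of Proposition 6.* Each coordinate of $\overline f-\underline f$ is at most $D\le2r$, which gives the upper bound.

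For the lower bound, split $N$ into pairs $P_1,\dots,P_m$. Give each singleton the value $1$. Give the value $2$ to $N$, to each $P_t$, and to each $N\setminus\{i\}$. A *transversal of $J\subseteq[m]$* is a set consisting of one element from each $P_t$ with $t\in J$. For every transversal $Z$ of $[m]$, the function $g_Z$ is an extension.

Let $X$ be a transversal of some $J$ with $|J|\ge2$. Choosing $Z\supseteq X$ gives $g_Z(X)=1$. Switching $Z$ in one pair that meets $X$ gives the value $2$. There are $3^m-2m-1$ such sets $X$, so $\Delta\ge3^m-2m-1$.

Now let $g$ be any submodular extension. Every marginal value of an element $i$ is at least $g(N)-g(N\setminus\{i\})=0$, so $g$ is monotone. Hence $h=2-g$ is non-negative and vanishes on every set that contains some $P_t$. If $X$ is disjoint from $P_t=\{a,b\}$, submodularity gives
$$
h(X\cup\{a\})+h(X\cup\{b\})\le h(X)+h(X\cup P_t)=h(X).
$$
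By induction on $|J|$, the sum of $h$ over the transversals of $J$ is at most $h(\emptyset)=2$. Summing over all $J$ gives $\|h\|_1\le2^{m+1}$. The constant estimate $2$ therefore shows that $r\le2^{m+1}$. $\square$

*Proof of Proposition 7.* We use the interpolation bounds of [6]. Let $0=x_0<\dots<x_k=a(N)$ be the distinct values of $a$ on $\mathcal K$. Let $\lambda_j$ be the affine function that matches the known values of $\gamma$ at both ends of $I_j=[x_{j-1},x_j]$, and let $\lambda_{k+1}$ be the constant $f(N)$. The slopes of $\lambda_1,\dots,\lambda_{k+1}$ are non-increasing and non-negative.

Put $\mu_1=\lambda_1$, and $\mu_j=\min(\lambda_{j-1},\lambda_{j+1})$ for $2\le j\le k$. By concavity and monotonicity, every consistent $\gamma$ satisfies $\lambda_j\le\gamma\le\mu_j$ on $I_j$ for $j\ge2$. No set has $a(S)$ in the interior of $I_1$, because the singletons are known.

For $j\ge2$, the function $\mu_j$ is concave and matches the known values at both ends of $I_j$. Its slopes lie between those of $\lambda_{j+1}$ and $\lambda_{j-1}$. Using $\mu_j$ on the odd intervals and $\lambda_j$ on the even ones therefore gives a concave non-decreasing function, and hence an extension $g$. Exchanging the parities gives another extension $g'$.

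These two extensions satisfy $|g-g'|=\overline f-\underline f$. So $D\ge\Delta$, and (1) completes the proof. $\square$
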